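\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of asymptotic FDR control by SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sorted L-One Penalized Estimator (SLOPE) selects variables in linear
regression by a penalty modelled on the Benjamini-Hochberg procedure. A theorem
of Kos and Bogdan states that, under a Gaussian design and for sparse and strong
signals, its False Discovery Rate (FDR) tends to 0 and its Power tends to 1. We
give a short, self-contained proof of this theorem. We minimize the objective
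over an $L_1$ ball around the true coefficient vector and perturb the minimizer
in two ways. Moving one coordinate bounds the estimation error. Moving all
falsely selected coordinates together bounds their number by a vanishing
multiple of the number of true discoveries. The second bound needs no condition
on the signal strength, so the argument also proves the conjecture of Kos and
Bogdan that FDR tends to 0 for signals of any magnitude.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y=Xb^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_{n\times n}),
\end{equation}
together with the $n\times p$ matrix $X$, and wish to locate the non-zero
entries of $b^0$. Given $\lambda_1\geq\ldots\geq\lambda_p>0$, the Sorted L-One
Penalized Estimator (SLOPE, \citealp{SLOPE,SLOPE2}) is a minimizer $\hat b$ of
the convex function
\begin{equation}\label{SLOPE}
f(b)=\frac12\|Y-Xb\|_2^2+J_\lambda(b),\qquad
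J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},
\end{equation}
where $|b|_{(i)}$ is the $i$-th largest of $|b_1|,\ldots,|b_p|$. By the
rearrangement inequality,
\begin{equation}\label{rearr}
J_\lambda(b)=\max_\pi\sum_{j=1}^p\lambda_{\pi(j)}|b_j|,
\end{equation}
where $\pi$ runs over the permutations of $\{1,\ldots,p\}$. In particular
$J_\lambda$ is a norm.

A constant sequence $\lambda$ gives LASSO. The sequence of interest here is
built from the critical values of the \citet{BH} procedure at level
$q\in(0,1)$,
\begin{equation}\label{BH}
t_i=\Phi^{-1}\left(1-\frac{qi}{2p}\right),\qquad i=1,\ldots,p.
\end{equation}
They decrease from $t_1=(1+o(1))\sqrt{2\log p}$ to the positive constant
$t_p=\Phi^{-1}(1-q/2)$.

For $X'X=I$ and $\lambda_i=\sigma t_i$, \citet{SLOPE,SLOPE2} showed that the
False Discovery Rate (FDR) is at most $q$. For the Gaussian design and
$\lambda_i=\sigma(1+\delta)t_i$, \citet{SC} obtained sharp bounds on the
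estimation error, and in their Section 1.4 they discussed informally what these
imply for FDR. \citet{KB} then gave conditions under which FDR tends to 0 and
the Power tends to 1. Related results concern outlier detection \citep{VGGB},
fixed $p$ \citep{HWB}, and $p$ proportional to $n$ \citep{HL,BKRS}.

The only proof of the theorem of \citet{KB} known to us is the original one. It
characterizes the event that exactly $r$ variables are selected, writes FDR as a
sum over $r$, and estimates this sum by decoupling one coordinate at a time. It
also imports four results from \citet{SC}: the inclusion of the support in a
resolvent set (Lemma 4.4), the sharp $L_2$ error bound (Theorem 1.2), and two
estimates for data-dependent submatrices of $X$ (Lemmas A.11 and A.12).

In this article we prove the theorem without any of these ingredients. The
probabilistic input reduces to Chernoff bounds for binomial and chi-squared
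variables. The main point is to measure the columns of $I-X'X$ in the norm dual
to the Sorted L-One norm. In that norm they are of order $n^{-1/2}$, so the
design behaves like an orthogonal one on an $L_1$ ball around $b^0$ whose radius
is a small multiple of $\sqrt n$.

Several of the devices we use are known. Shrinking a group of coordinates to
obtain an inequality between partial sums appears in the supplement of
\citet{KB}, and our vector $W$ is their $T-b^0$. Comparing partial sums of
Gaussian order statistics with those of \eqref{BH} is central in \citet{SC}.
\citet{Lounici} bounds the $L_\infty$ error of LASSO through the $L_1$ error and
the largest off-diagonal entry of $X'X$; our condition on the design is a sorted
analogue of his. Localization by convexity is standard, see e.g.\ \citet{vdG}.

\section{Asymptotic Properties of SLOPE}

\subsection{False Discovery Rate and Power}

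Let $k$ be the size of the support of $b^0$. A vector $b\in\mathbb R^p$ makes
\[
V=\#\{j:b_j\neq0,\ b^0_j=0\}\qquad\text{and}\qquad
TR=\#\{j:b_j\neq0,\ b^0_j\neq0\}
\]
false and true discoveries, respectively, and $R=V+TR$ discoveries in total.
With these counts evaluated at $b=\hat b$, we put
\[
FDR=\mathbb E\left(\frac{V}{R\vee1}\right),\qquad \Pi=\frac{\mathbb E(TR)}{k}.
\]
The Power $\Pi$ is defined only for $k\geq1$. If $f$ has several minimizers,
$\hat b$ may be any measurable choice among them.

\subsection{Asymptotic FDR and Power}

The quantities $p$, $k$ and $b^0$ depend on $n$, and limits are taken as
$n\to\infty$.

\begin{theorem}\label{main}
Fix $q\in(0,1)$ and $\delta>0$. In the model \eqref{model}, let $X$ be
independent of $\epsilon$ and have i.i.d.\ $N(0,1/n)$ entries. Assume that
\begin{equation}\label{ass}
p\to\infty,\qquad \frac kp\to0,\qquad \frac{k^2\log p}{n}\to0.
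\end{equation}
Then SLOPE with $\lambda_i=\sigma(1+\delta)t_i$ satisfies $FDR\to0$. If in
addition $k\geq1$ and
\begin{equation}\label{ampl}
\min_{b^0_j\neq0}|b^0_j|\geq2\sigma(1+\delta)\sqrt{2\log p},
\end{equation}
then $P(TR=k)\to1$, and hence $\Pi\to1$.
\end{theorem}

The proof is given in Section \ref{sec:proof}, apart from the Gaussian
estimates, which are proved in the Appendix.

\begin{remark}[The signal strength]
Theorem 2.1 of \citet{KB} states that $FDR\to0$ and $\Pi\to1$ when both
\eqref{ass} and \eqref{ampl} hold. In their Remark 2.3 they note that
\eqref{ampl} is not needed for $FDR\to0$ when $k$ is bounded, and conjecture
that \eqref{ass} always suffices. Theorem \ref{main} contains both their theorem
and this conjecture.
\end{remark}

\section{Roadmap of the Proof}\label{sec:proof}

We first derive two deterministic inequalities for a minimizer of $f$ over a
ball. Next we turn the second of them into a bound on $V$. Finally we show that,
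with probability tending to 1, the inequalities apply and the restriction to the
ball has no effect.

Dividing $Y$, $b^0$ and $\lambda$ by $\sigma$ does not change the selected
variables, so we take $\sigma=1$ and $\lambda_i=(1+\delta)t_i$ throughout. For
$w\in\mathbb R^p$ let
\begin{equation}\label{dual}
\|w\|_*=\max_{\emptyset\neq A\subseteq\{1,\ldots,p\}}
\frac{\sum_{j\in A}|w_j|}{t_1+\ldots+t_{|A|}}.
\end{equation}
This is a norm, being a maximum of seminorms which vanishes only at $0$.

\subsection{SLOPE restricted to a ball}

\begin{lemma}\label{moves}
Let $b=b^0+h$ minimize $f$ over a closed $L_1$ ball $B$ centered at $b^0$.
Suppose that the vector
\[
W=X'\epsilon+(I-X'X)h
\]
satisfies $\|W\|_*\leq1+\delta/2$. If $b$ makes $V$ false and $m$ true
discoveries, then
\begin{align}
\|h\|_\infty&\leq(2+3\delta/2)\,t_1,\label{sup}\\
(1+\delta)\sum_{i=1}^Vt_{m+i}&\leq(1+\delta/2)\sum_{i=1}^Vt_i.\label{count}
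\end{align}
\end{lemma}

\begin{proof}
Take a non-empty set $A$ of indices at which $h_j\neq0$. For
$0<u<\min_{j\in A}|h_j|$, let $b^u$ arise from $b$ by moving each $b_j$ with
$j\in A$ a distance $u$ towards $b^0_j$. Then $b^u\in B$, so $f(b)\leq f(b^u)$.
The gradient of the quadratic loss at $b$ is $X'Xh-X'\epsilon=h-W$. Therefore,
as $u\downarrow0$,
\begin{equation}\label{move}
J_\lambda(b)-J_\lambda(b^u)\leq u\sum_{j\in A}\big(|W_j|-|h_j|\big)+O(u^2).
\end{equation}

First let $A=\{j\}$. By the triangle inequality the left side of \eqref{move} is
at least $-u\lambda_1$. Dividing by $u$ and letting $u\downarrow0$ gives
$|h_j|\leq|W_j|+\lambda_1$. Since $|W_j|\leq(1+\delta/2)t_1$, this proves
\eqref{sup}.

Now assume $V\geq1$, as otherwise \eqref{count} is trivial, and let $A$ be the
set of false discoveries. Then $|b^u_j|=|b_j|-u$ on $A$, and $b^u$ has the same
$m+V$ non-zero positions as $b$. Let $\pi(j)$ be the rank of $|b^u_j|$ in
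decreasing order, with ties broken arbitrarily. By \eqref{rearr},
\[
J_\lambda(b)-J_\lambda(b^u)\geq\sum_{j=1}^p\lambda_{\pi(j)}\big(|b_j|-|b^u_j|\big)
=u\sum_{j\in A}\lambda_{\pi(j)}\geq u\sum_{i=1}^V\lambda_{m+i},
\]
because the $V$ ranks $\pi(j)$, $j\in A$, are distinct and at most $m+V$. Hence
\eqref{move} gives $\sum_{i\leq V}\lambda_{m+i}\leq\sum_{j\in A}|W_j|$, and
\eqref{count} follows from the bound on $\|W\|_*$.
\end{proof}

\subsection{The number of false discoveries}

The sequence $t_i$ decreases so slowly that \eqref{count} can hold only if $V$
is small compared with the shift $m$.

\begin{corollary}\label{few}
Let $C=32(1+1/\delta)^2$. In the setting of Lemma \ref{moves}, either $V=0$ or
$V\leq Cm/t_V^2$.
\end{corollary}

\begin{proof}
Put $G(x)=2(1-\Phi(x))$, so that $G(t_i)=qi/p$. The standard normal density
satisfies $\phi(s+y)\leq e^{-y^2/2}\phi(s)$ for $s,y\geq0$. Integrating over
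$s\geq x\geq0$ gives $G(x+y)\leq e^{-y^2/2}G(x)$. With $x=t_{m+i}$ and $x+y=t_i$
this yields
\[
t_i-t_{m+i}\leq\sqrt{2\log(1+m/i)}\leq\sqrt{2m/i}.
\]
For $V\geq1$, rearranging \eqref{count} and using
$\sum_{i\leq V}i^{-1/2}\leq2\sqrt V$, we get
\[
\frac\delta2\,Vt_V\leq\frac\delta2\sum_{i=1}^Vt_i
\leq(1+\delta)\sum_{i=1}^V(t_i-t_{m+i})\leq2(1+\delta)\sqrt{2mV}.
\]
Squaring gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $e_1,\ldots,e_p$ be the standard basis of $\mathbb R^p$. We need two events,
neither of which involves $b^0$ or $\hat b$:
\[
Q_1=\Big\{\|X'\epsilon\|_*\leq1+\frac\delta4\Big\},\qquad
Q_2=\Big\{\max_{j\leq p}\|(I-X'X)e_j\|_*\leq\frac8{\sqrt n}\Big\}.
\]

\begin{lemma}\label{events}
Let $X$ and $\epsilon$ be as in Theorem \ref{main} and let $p\to\infty$. Then
$P(Q_1)\to1$. If also $(\log p)/n\to0$, then $P(Q_2)\to1$.
\end{lemma}

This lemma is proved in the Appendix. Suppose first that $k\geq1$. By
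\eqref{ass}, the event $Q=Q_1\cap Q_2$ has probability tending to 1. We work on
$Q$, with $n$ larger than a deterministic threshold.

\paragraph{Minimizers over a ball.}
Let $b=b^0+h$ be any minimizer of $f$ over the compact set
\[
B=\{b:\|b-b^0\|_1\leq\delta\sqrt n/32\}.
\]
By the triangle inequality,
\[
\|W\|_*\leq\|X'\epsilon\|_*+\sum_{j=1}^p|h_j|\,\|(I-X'X)e_j\|_*
\leq1+\frac\delta4+\frac{8\|h\|_1}{\sqrt n}\leq1+\frac\delta2,
\]
so Lemma \ref{moves} and Corollary \ref{few} apply to $b$. Since $m\leq k$ and
$t_V\geq t_p$, the corollary gives
\begin{equation}\label{crude}
V\leq k^*:=\lceil Ck/t_p^2\rceil=O(k).
\end{equation}
The vector $h$ has at most $k+V$ non-zero entries. By \eqref{sup} and
\eqref{ass},
\begin{equation}\label{l1}
\|h\|_1\leq(k+k^*)(2+3\delta/2)\,t_1=O\big(k\sqrt{\log p}\big)=o(\sqrt n).
\end{equation}
Thus no minimizer of $f$ over $B$ lies on the boundary of $B$.

\paragraph{Removing the restriction.}
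By convexity, $f\leq f(b)$ on the segment from $b$ to the global minimizer
$\hat b$. If $\hat b$ were outside $B$, this segment would meet the boundary of
$B$ at a minimizer of $f$ over $B$, which we have just excluded. So $\hat b$ lies
in $B$ and minimizes $f$ there. All the bounds above therefore hold for
$b=\hat b$.

\paragraph{FDR.}
Corollary \ref{few} and \eqref{crude} give $V\leq C\cdot TR/t_{k^*}^2$ on $Q$.
Since $k^*/p\to0$, we have $t_{k^*}\to\infty$, and
\[
FDR\leq P(Q^c)+C/t_{k^*}^2\to0.
\]

\paragraph{Power.}
On $Q$ and for large $n$, the bound \eqref{sup} gives
\[
\|\hat b-b^0\|_\infty\leq(2+3\delta/2)\,t_1<2(1+\delta)\sqrt{2\log p}.
\]
Under \eqref{ampl} this forces $\hat b_j\neq0$ whenever $b^0_j\neq0$. Hence
$\Pi\geq P(TR=k)\geq P(Q)\to1$.

\paragraph{The case $k=0$.}
It remains to treat FDR along those $n$ for which $b^0=0$. Summation by parts
gives $w'b\leq\|w\|_*\sum_it_i|b|_{(i)}$ for all $w,b\in\mathbb R^p$. On $Q_1$ we
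thus have $f(b)-f(0)\geq J_\lambda(b)-\epsilon'Xb>0$ for every $b\neq0$. So
$\hat b=0$ on $Q_1$, and $FDR\leq P(Q_1^c)\to0$. \qed

\section{Discussion}

The proof shows what each assumption is for. The factor $1+\delta$ creates the
gap between the two sides of \eqref{count}. The condition $k/p\to0$ turns this
gap into a vanishing false discovery proportion. Apart from ensuring
$(\log p)/n\to0$, the condition $k^2(\log p)/n\to0$ is used only in \eqref{l1},
to keep the estimator inside $B$. The signal strength matters only for the
Power, because \eqref{count} compares $V$ with the number of true discoveries
actually made rather than with $k$.

The distribution of $(X,\epsilon)$ enters only through Lemma \ref{events}, so
the conclusions hold for any design and noise, fixed or random, for which
$P(Q_1\cap Q_2)\to1$. The argument does need $\delta>0$. It does not decide
whether FDR can be made to converge to the nominal level $q$ by letting
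$\delta\to0$, another question raised by \citet{KB}.

\section{Appendix}

Both parts of Lemma \ref{events} rest on the following estimate.

\begin{lemma}\label{gauss}
Let $Z\sim N(0,I_{p\times p})$ and $c>1$. Then $P(\|Z\|_*>c)\leq Kp^{1-c}$, where
$K$ depends only on $c$ and $q$.
\end{lemma}

\begin{proof}
Recall that $G(x)=P(|Z_1|>x)$. The function $\log G$ is concave on $[0,\infty)$,
since $-G(x)/G'(x)=\int_0^\infty e^{-xs-s^2/2}\,ds$ is decreasing. As $G(0)=1$,
it follows that $G(cx)\leq G(x)^c$ for $x\geq0$. Hence the binomial variable
$N_i=\#\{j:|Z_j|>ct_i\}$ satisfies
\[
\mathbb EN_i\leq p\,(qi/p)^c\leq ix_i,\qquad\text{where }x_i=q\,(i/p)^{c-1}\leq q<1.
\]
Markov's inequality applied to $x_i^{-N_i}$ gives
\[
P(N_i\geq i)\leq x_i^i\exp\big((x_i^{-1}-1)\,\mathbb EN_i\big)
\leq\big(x_ie^{1-x_i}\big)^i\leq e\,x_i\big(qe^{1-q}\big)^{i-1},
\]
where the last step uses that $xe^{1-x}$ increases on $[0,1]$. If $\|Z\|_*>c$,
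then $|Z|_{(i)}>ct_i$ for some $i$, that is, $N_i\geq i$. Therefore
\[
P(\|Z\|_*>c)\leq e\,p^{1-c}\sum_{i=1}^\infty i^{c-1}\big(qe^{1-q}\big)^{i-1},
\]
and the series converges because $qe^{1-q}<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{events}]
Given $\epsilon$, the vector $X'\epsilon$ is distributed as
$(\|\epsilon\|_2/\sqrt n)Z$. By the law of large numbers,
$\|\epsilon\|_2/\sqrt n\to1$ in probability. Lemma \ref{gauss} with
$c=1+\delta/8$ now gives $P(Q_1)\to1$.

For $Q_2$, let $X_j$ be the $j$-th column of $X$ and write
\[
(I-X'X)e_j=\big(1-\|X_j\|_2^2\big)e_j-g_j,
\]
where $g_j$ is $X'X_j$ with its $j$-th entry set to zero. Given $X_j$, the vector
$g_j$ is distributed as $(\|X_j\|_2/\sqrt n)Z$ with its $j$-th entry set to zero.
Setting an entry to zero cannot increase \eqref{dual}. By Lemma \ref{gauss} with
$c=3$ and a union bound, with probability at least $1-K/p$,
\begin{equation}\label{off}
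\|g_j\|_*\leq3\|X_j\|_2/\sqrt n\qquad\text{for all }j.
\end{equation}
For the diagonal term we use the Chernoff bound
$P(|\chi^2_n/n-1|>u)\leq2e^{-nu^2/8}$, valid for $0<u<1$
\citep[Example 2.11]{Wainwright}. Take $u=3t_1/\sqrt n$, which tends to 0. With
probability at least $1-2pe^{-9t_1^2/8}=1-p^{-5/4+o(1)}$,
\begin{equation}\label{diag}
\big|1-\|X_j\|_2^2\big|\leq3t_1/\sqrt n<1\qquad\text{for all }j.
\end{equation}
Since $\|e_j\|_*=1/t_1$, the bounds \eqref{off} and \eqref{diag} together give
$\|(I-X'X)e_j\|_*\leq(3+3\sqrt2)/\sqrt n<8/\sqrt n$ for all $j$.
\end{proof}

\end{document}
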